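# A Necessary and Sufficient Condition for Approaching the Entropy Power Bound of One-sided Gaussian Block-Fading Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian broadcast channel in which one user has a constant gain and the other has i.i.d. block fading that is unknown to the transmitter. Jafarian and Vishwanath bounded its sum-capacity with Costa's entropy power inequality (EPI). Their bounds leave a gap when the optimal power split in the upper bound is interior. For this case, and for every positive, non-constant fade with a finite logarithmic moment, we give an explicit condition that is necessary and sufficient for the sum-capacity to approach the bound as the coherence time grows. The same holds for weighted sums that favor the constant user. When the condition fails, capacity stays a fixed distance below the bound at all coherence times. For the sum-rate, the condition is a threshold (possibly infinite) on the transmit power if there are finitely many fades, and it always fails if the fade has a density.

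## I. Introduction

Consider a real Gaussian broadcast channel used in blocks of $L$ symbols. In block $i$ the transmitter sends $X_i\in\mathbb R^L$, and the two users receive

$$Y_{1i}=H_iX_i+N_{1i},\qquad Y_{2i}=gX_i+N_{2i}.$$

The noises are standard Gaussian, $g>0$ is constant, and the average transmit power is at most $Q$. The fades $H_i$ are i.i.d. and are known only at the receivers. Each user wants a private message. We call $L$ the coherence time, so that $L=1$ is the usual fast fading model.

The capacity region of the fading broadcast channel without transmitter state information is open. Tuninetti, Shamai and Caire asked whether Gaussian inputs are optimal [3], and Abbe and Zheng showed that they need not be [4]. Tse and Yates determined the region to within 6.386 bits/s/Hz per user [5].

For the one-sided channel above, Jafarian and Vishwanath [1] evaluated the Körner–Marton bound using Costa's EPI [6]. Their bound corresponds to giving the fading user a power $x$ and removing the other user's signal at no cost. If $0<x<Q$, their achievable sum-rate falls short of it. In [2] they extended the bound to weighted sums and showed that superposition coding attains it when the fading user can decode both messages.

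There are two familiar ways to remove interference. The receiver can decode it, or the transmitter can use dirty paper coding [7], which must be tuned to one noise level (see [8] for its behavior under fading). A long coherence time lets different blocks use different methods, and might permit other methods as well. These cannot be excluded by evaluating Marton's inner bound [9], which is now known to be suboptimal in general [10].

In this paper we determine exactly when the bound can be approached. Let $H$ be positive and non-constant with a finite logarithmic moment, and let $0<x<Q$. Let $t$ be the second smallest point of the support of $H^2$, or the smallest point if that point is not isolated. Then the sum-capacity tends to the EPI bound as $L\to\infty$ if and only if

$$\mathbb E\log\frac{1+\max(H^2,t)\,Q}{1+\max(H^2,t)\,x}\ \ge\ \log\frac{1+g^2Q}{1+g^2x}. \tag{1}$$

If (1) fails, the gap is bounded away from zero uniformly in $L$. The same statement holds for $R_1+wR_2$ with $w\ge1$, with $x$ the power split for that weight.

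The main work is the converse, which covers all codes and all coherence times. It shows that a code meeting the bound can leave the interference undecoded in only one fade state. Known improvements of the classical outer bounds use auxiliary receivers [11]. Our argument instead uses a property of estimation errors that holds for every reliable code (Lemma 4).

Section II sets up the notation, and Section III proves the converse. Section IV gives the coding scheme and the main theorem. Section V concludes.

## II. Preliminaries

Logarithms are natural. Write $c(s)=\frac12\log(1+s)$, $\Gamma=H^2$, $\gamma=g^2$ and $a\vee b=\max(a,b)$. Throughout, $\Gamma>0$ almost surely, $\Gamma$ is not constant, and $\mathbb E\log(1+\Gamma)<\infty$. Put

$$s_0=\min\operatorname{supp}\Gamma,\qquad t=\inf\big(\operatorname{supp}\Gamma\setminus\{s_0\}\big).$$

A code of $N$ blocks has length $n=NL$. It maps independent uniform messages $(M_1,M_2)$ to $X=(X_1,\dots,X_N)$, with $\mathbb E|X|^2\le nQ$. Fix $w\ge1$. Let $SR_L$ be the supremum of $R_1+wR_2$ over the rate pairs achievable with vanishing average error as $N\to\infty$.

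Define

$$\varphi(y)=\mathbb E\,c(\Gamma y)-w\,c(\gamma y),\qquad T(y)=2\varphi'(y)=\mathbb E\frac1{y+1/\Gamma}-\frac w{y+1/\gamma}.$$

With $G(s)=\Pr(\Gamma>s)-w\mathbf 1\{s<\gamma\}$, we have

$$(1+\gamma y)^2\,T(y)=\int_0^\infty G(s)\Big(\frac{1+\gamma y}{1+sy}\Big)^2ds. \tag{2}$$

Since $G\le0$ below $\gamma$ and $G\ge0$ above it, (2) is strictly decreasing in $y$. So $T$ has at most one positive root. At such a root $T$ changes sign and $\varphi$ is maximal.

We assume that $T$ has a root $x\in(0,Q)$. For $w=1$ this is the interior of Case 1 of [1]. The EPI bound of [1], [2] is

$$SR_{upp}=\mathbb E\,c(\Gamma x)+wD(\gamma),\qquad D(s)=c(sQ)-c(sx).$$

The function $D$ is increasing, and (1) reads $\mathbb E\,D(\Gamma\vee t)\ge D(\gamma)$.

Error probabilities depend only on the marginal channels, so we may place all noise levels on one probability space. Let $\beta_i$ be independent standard Brownian motions in $\mathbb R^L$, and let

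$$Y_i(s)=\big(\sigma X_i+\beta_i(\sigma)\big)_{0\le\sigma\le s}.$$

This is equivalent to observing block $i$ with gain $\sqrt s$.

Each block has a *label*, consisting of $\Gamma_i$ and an independent uniform variable. A *level* $\Lambda$ is a nonnegative function of the label. We write $Y(\Lambda)=(Y_i(\Lambda_i))_i$, and $Y_{\setminus i}(\Lambda)$ for the same observation without block $i$. The two receivers see $Y(\Gamma)$ and $Y(\gamma)$.

All conditional expectations, entropies $\mathsf H$ and mutual informations are conditioned on the labels. Except in Section IV, entropies and informations are divided by $n$. For random vectors in $\mathbb R^n$ we use $\langle F,F'\rangle=\mathbb E[F\cdot F']/n$ and the corresponding norm.

The I-MMSE relation [12], applied for each value of the labels, gives along a path of levels

$$\frac d{d\theta}I\big(X;Y(\Lambda^\theta)\,|\,C\big)=\frac1{2n}\sum_i\mathbb E\Big[\frac{d\Lambda_i^\theta}{d\theta}\,\big|X_i-\mathbb E[X_i|C,Y(\Lambda^\theta)]\big|^2\Big]. \tag{3}$$

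The side information $C$ may include an observation $Y(\Lambda)$ below the path. In every use, $(X,C)$ is independent of the Brownian increments above that observation. Estimating $X_i$ linearly from its own block and using concavity in the block powers, we get for $\Lambda\le\Lambda'$

$$I\big(X;Y(\Lambda')\,|\,C,Y(\Lambda)\big)\le\mathbb E\big[c(\Lambda'Q)-c(\Lambda Q)\big]\le\tfrac Q2\,\mathbb E[\Lambda'-\Lambda]. \tag{4}$$

## III. Outer-bound

### A. The EPI bound and its slack

We need Costa's inequality with an explicit remainder. The monotonicity of $\Psi$ below is a form of the conditional Costa EPI and of the single-crossing property of the MMSE [13].

**Lemma 1.** *Fix a block $i$, a number $y>0$, and a variable $V$ with $(X_i,V)$ independent of $\beta_i$. Let*

$$e_i(s)=X_i-\mathbb E[X_i|V,Y_i(s)],\qquad \Psi(s)=\frac{(1+sy)^2}{L}\,\mathbb E|e_i(s)|^2-y(1+sy).$$

*Then for $s<s'$,*

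$$\Psi(s)-\Psi(s')=\frac1L\,\mathbb E\big|(1+s'y)e_i(s')-(1+sy)e_i(s)+y\big(\beta_i(s')-\beta_i(s)\big)\big|^2.$$

The next lemma is the bound of [1], [2] for an arbitrary coherence time.

**Lemma 2.** *Let $\Lambda$ be a level with $\mathbb E\log(1+\Lambda)<\infty$. Let $v\ge1$ and $y>0$ satisfy $\mathbb E\frac{\Lambda}{1+\Lambda y}=\frac{v\gamma}{1+\gamma y}$. Then every code satisfies*

$$I(X;Y(\Lambda)|M_2)-v\,I(X;Y(\gamma)|M_2)\le\mathbb E\,c(\Lambda y)-v\,c(\gamma y). \tag{5}$$

Both lemmas are proved in Appendix A.

We also use (5) under small perturbations. Suppose that $\Lambda$ and $v$ depend on $\varepsilon$ so that the right side, as a function of $y$, equals $\varphi+\varepsilon\psi$ with $\psi$ continuously differentiable. Since $\varphi'$ changes sign at $x$, this function has a critical point $y_\varepsilon\to x$. Also $\varphi(y_\varepsilon)\le\varphi(x)$. Hence, uniformly over codes and $L$,

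$$\text{left side of (5)}\ \le\ \varphi(x)+\varepsilon\psi(x)+o(\varepsilon). \tag{6}$$

Write $\Phi(\Lambda)$ for the left side of (5) with $v=w$. By Fano's inequality and (4), reliable codes satisfy

$$R_1\le I(X;Y(\Gamma)|M_2)+o(1),\qquad R_2\le c(\gamma Q)-I(X;Y(\gamma)|M_2)+o(1). \tag{7}$$

Lemma 2 then gives $SR_L\le SR_{upp}$ for every $L$.

Call a sequence of codes, with arbitrary coherence times, *optimal* if

$$\mathsf H(M_1|Y(\Gamma))\to0,\qquad \mathsf H(M_2|Y(\gamma))\to0,\qquad R_1+wR_2\to SR_{upp}.$$

If $\sup_LSR_L=SR_{upp}$, an optimal sequence exists. By (7) and Lemma 2, it satisfies

$$\Phi(\Gamma)\to\varphi(x). \tag{8}$$

From now on, $o(1)$ refers to the limit along the sequence with all other parameters fixed.

### B. A property of reliable codes

A *$\kappa$-probe* of a random vector $F$ is $P=(\tau,\sqrt\tau F+Z)$. Here $\tau$ is uniform on $[0,\kappa]$, $Z$ is standard Gaussian, and both are independent of everything else. The following lemma is the standard perturbation, or pinning, argument [14], [15]. Its proof is in Appendix B.

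**Lemma 3.** *For a $\kappa$-probe $P$ of $F$ and any variables $C,C'$,*

$$I(F,C';P|C)\le\frac\kappa4\|F\|^2,\qquad \big\|\mathbb E[F|C,C',P]-\mathbb E[F|C,P]\big\|^2\le\frac2\kappa\,I(F;C'|C).$$

Now consider a genie who knows $M_2$ and estimates $X$ from nearly the same observation as receiver 1. The next lemma says that receiver 1 can compute the genie's estimation *error* with negligible help. This is so even if it can compute neither $X$ nor the genie's estimate.

**Lemma 4.** *Take any sequence of codes with $\mathsf H(M_1|Y(\Gamma))\to0$, and fix $a>0$. Let $\bar X$ be $X$ with the blocks having $\Gamma_i\le a$ set to zero. For $0<\eta<a$, let $\Gamma^\pm=\Gamma\pm\eta\mathbf 1\{\Gamma>a\}$.*

*There are a subsequence and a function $\delta(\eta)$, tending to $0$ with $\eta$, with the following property. For any levels $\Gamma^-\le\Lambda\le\Gamma^+$, which may vary with the code, the error $e=\bar X-\mathbb E[\bar X|M_2,Y(\Lambda)]$ satisfies*

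$$\big\|e-\mathbb E[e\,|\,M_1,Y(\Gamma^+),P_1,P_2]\big\|\le\delta(\eta)+o(1).$$

*Here $P_1,P_2$ are $\sqrt\eta$-probes of two functions of $(M_2,Y(\Gamma^+))$ whose squared norms sum to at most $Q$.*

*Proof.* The quantity $\|\bar X-\mathbb E[\bar X|M_2,Y(\Gamma^-)]\|^2$ is bounded and nondecreasing in $\eta$. By Helly's theorem, it converges along a subsequence, for every $\eta$, to a nondecreasing limit $\mu(\eta)$. Put

$$B=\mathbb E[\bar X|M_2,Y(\Gamma^-)],\qquad A=\bar X-B,\qquad K=\mathbb E[A|M_2,Y(\Lambda)].$$

Then $e=A-K$, $\|A\|^2\to\mu(\eta)$ and $\|B\|^2+\|K\|^2\le Q$. Let $P_1$ and $P_2$ be $\sqrt\eta$-probes of $B$ and $K$. Define

$$\begin{aligned}\mathcal F_0&=(Y(\Gamma^-),P_1),&\mathcal F_1&=(M_1,Y(\Gamma),P_1),\\ \mathcal F_2&=(Y(\Lambda),P_1,P_2),&\mathcal F_3&=(M_1,Y(\Gamma^+),P_1,P_2),\end{aligned}$$

and write $F^{(j)}=F-\mathbb E[F|\mathcal F_j]$.

By (4) and reliability,

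$$I(B;M_1,Y(\Gamma)|Y(\Gamma^-))\le\tfrac12Q\eta+o(1),\qquad I(K;M_1,Y(\Gamma^+)|Y(\Lambda),P_1)\le Q\eta+o(1).$$

Lemma 3 therefore gives

$$\epsilon_1^2:=\|B^{(0)}-B^{(1)}\|^2\le Q\sqrt\eta+o(1),\qquad \epsilon_2^2:=\|K^{(2)}-K^{(3)}\|^2\le2Q\sqrt\eta+o(1).$$

We first show that $A^{(1)}$ is small. Given $(M_2,Y(\Gamma^-))$, the probe $P_1$ is independent of $M_1$. So by (3) and reliability,

$$\begin{aligned}\tfrac\eta2\mu(0+)-o(1)&\le I(M_1;Y(\Gamma)|M_2,Y(\Gamma^-))\le\mathsf H(M_1|\mathcal F_0)\\ &\le I(X;Y(\Gamma)|\mathcal F_0)-I(X;Y(\Gamma)|M_1,\mathcal F_0)+o(1)\\ &\le\tfrac\eta2\big(\|\bar X^{(0)}\|^2-\|\bar X^{(1)}\|^2\big)+o(1).\end{aligned} \tag{9}$$

The last step bounds the first MMSE by its initial value and the second by its final value.

The vector $A$ is orthogonal to every function of $(M_2,\mathcal F_0)$. Hence

$$\|\bar X^{(0)}\|^2=\|A\|^2+\|B^{(0)}\|^2,\qquad \langle A^{(1)},B^{(1)}\rangle=\langle A,B^{(1)}\rangle=\langle A,B^{(1)}-B^{(0)}\rangle.$$

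Also $\|B^{(0)}\|^2-\|B^{(1)}\|^2=\epsilon_1^2$. Substituting these in (9) gives

$$\|A^{(1)}\|^2\le\mu(\eta)-\mu(0+)+\epsilon_1^2+2\sqrt Q\,\epsilon_1+o(1). \tag{10}$$

Next, $K^{(2)}$ is a function of $(M_2,\mathcal F_2)$, and $A-K$ is orthogonal to all such functions. Moreover $\mathcal F_1$ is contained in $\mathcal F_3$. Thus

$$\|K^{(2)}\|^2=\langle A,K^{(2)}\rangle=\langle A,K^{(2)}-K^{(3)}\rangle+\langle A^{(1)},K^{(3)}\rangle\le\sqrt Q\,\big(\epsilon_2+\|A^{(1)}\|\big). \tag{11}$$

Since $\|e^{(3)}\|\le\|A^{(1)}\|+\|K^{(2)}\|$, the lemma follows from (10) and (11). ∎

### C. The structure of optimal codes

The first result bounds from below the part of $M_2$ that stays hidden from receiver 1.

**Result 1.** *Every optimal sequence satisfies*

$$\mathsf H(M_2|M_1,Y(\Gamma))\ge D(\gamma)-\mathbb E\,D(\Gamma)-o(1).$$

*Proof.* Apply (7) and (6) with $\Lambda=\Gamma$ and $v=w+\varepsilon$. This gives

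$$R_1+(w+\varepsilon)R_2\le SR_{upp}+\varepsilon D(\gamma)+o(\varepsilon)+o(1).$$

Hence $\limsup R_2\le D(\gamma)$. As $w\ge1$, it follows that $R_1+R_2\ge\mathbb E\,c(\Gamma x)+D(\gamma)-o(1)$. Now subtract $I(X;Y(\Gamma))\le\mathbb E\,c(\Gamma Q)$ and $\mathsf H(M_1|Y(\Gamma))=o(1)$. ∎

The second result shows that nothing stays hidden once all fades are raised above $t$.

**Result 2.** *Let $r>t$. Every optimal sequence has a subsequence along which*

$$\mathsf H(M_2|M_1,Y(\Gamma\vee r))\to0.$$

*Proof.* The support of $\Gamma$ has at least two points in $(0,r)$. If $s_0=0$, this holds because $0$ is not an atom. So we can choose $a>0$ and disjoint compact intervals $I_1<I_2$ in $(a,r)$ with probabilities $q_1,q_2>0$. Let $2d$ be the distance between them. Pass to the subsequence of Lemma 4, and take $\eta<\min(a,\,d/2,\,r-\max I_2)$.

*Step 1: near equality in Lemma 1.* For small $\theta\ge0$, define $\Lambda^\theta$ by

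$$\frac{\Lambda^\theta}{1+\Lambda^\theta x}=\frac{\Gamma}{1+\Gamma x}+\frac\theta{q_1}\mathbf 1\{\Gamma\in I_1\}-\frac\theta{q_2}\mathbf 1\{\Gamma\in I_2\}.$$

Choose $\theta_0>0$ such that $\Gamma^-\le\Lambda^\theta\le\Gamma^+$ for $\theta\le\theta_0$. The mean of the left side does not depend on $\theta$, so Lemma 2 applies with $y=x$ and $v=w$. It gives

$$f(\theta):=\Phi(\Lambda^\theta)-\mathbb E\,c(\Lambda^\theta x)+w\,c(\gamma x)\le0.$$

By (8), $f(0)\to0$.

Let $e_i(s)=X_i-\mathbb E[X_i|M_2,Y_{\setminus i}(\Lambda^\theta),Y_i(s)]$, and let $e(s)=(e_i(s))_i$. The process $e_i(\cdot)$ does not involve the label of block $i$. Let $\sigma_1,\sigma_2$ be independent of each other and of everything else, where $\sigma_j$ has the law of $\Lambda^\theta$ given $\Gamma\in I_j$. Then $\sigma_1+d\le\sigma_2\le r$. Put

$$\Delta=(1+\sigma_2x)e(\sigma_2)-(1+\sigma_1x)e(\sigma_1)+x\big(\beta(\sigma_2)-\beta(\sigma_1)\big).$$

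The derivative $d\Lambda^\theta/d\theta$ equals $(1+\Lambda^\theta x)^2/q_1$ on $I_1$ and $-(1+\Lambda^\theta x)^2/q_2$ on $I_2$. Let $\Psi$ be the function of Lemma 1 with $y=x$, averaged over the blocks. Then (3) and Lemma 1 give

$$f'(\theta)=\tfrac12\,\mathbb E[\Psi(\sigma_1)-\Psi(\sigma_2)]=\tfrac12\|\Delta\|^2.$$

Since $f(\theta_0)-f(0)\le o(1)$, we can choose $\theta\in[0,\theta_0]$ for each code so that

$$\|\Delta\|\to0. \tag{12}$$

Apply Lemma 4 with $\Lambda=\Lambda^\theta$. Its error vector $e$ has blocks $e_i(\Lambda_i)$ wherever $\Gamma_i>a$.

*Step 2: orthogonality.* Let $\Lambda^*=\Gamma^+\vee r$, and let $P_3$ be an $\eta^{1/4}$-probe of $X$. Define

$$\Xi=X-\mathbb E[X|M_1,Y(\Lambda^*),P_3],\qquad \Xi^\circ_i=X_i-\mathbb E[X_i|M_1,Y_{\setminus i}(\Lambda^*),Y_i(r),P_3].$$

Then $\|\Xi\|\le\|\Xi^\circ\|\le\sqrt Q$. The vector $\Xi_i^\circ$ does not involve the label of block $i$, and it equals $\Xi_i$ when $\Gamma_i\in I_1\cup I_2$.

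The first part of Lemma 3 gives $I(X;P_1,P_2|M_1,Y(\Lambda^*))\le Q\sqrt\eta/4$. The second part then gives

$$\big\|\mathbb E[\Xi\,|\,M_1,Y(\Lambda^*),P_1,P_2,P_3]\big\|^2\le Q\eta^{1/4}. \tag{13}$$

By Lemma 4, $e$ is within $\delta(\eta)+o(1)$ of a vector of norm at most $\sqrt Q$ that is a function of the variables conditioned on in (13). Let $k_j$ multiply block $i$ by $(1+\Lambda_ix)\mathbf 1\{\Gamma_i\in I_j\}$, which depends only on the label. For $j=1,2$ we obtain

$$q_j\big|\langle(1+\sigma_jx)e(\sigma_j),\Xi^\circ\rangle\big|=|\langle k_je,\Xi\rangle|\le(1+rx)\big(\sqrt Q\,\delta(\eta)+Q\eta^{1/8}\big)+o(1). \tag{14}$$

*Step 3: conclusion.* Given $\sigma_1,\sigma_2$, the vector $(\sigma_2-\sigma_1)X_i+\beta_i(\sigma_2)-\beta_i(\sigma_1)$ is a function of $Y_i(r)$. It is therefore orthogonal to $\Xi_i^\circ$, and so

$$\langle\beta(\sigma_2)-\beta(\sigma_1),\Xi^\circ\rangle=-\mathbb E[\sigma_2-\sigma_1]\,\|\Xi^\circ\|^2.$$

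Take the inner product of $\Delta$ with $\Xi^\circ$. By (12) and (14),

$$xd\,\|\Xi^\circ\|^2\le\delta'(\eta)+o(1),$$

where $\delta'(\eta)\to0$ as $\eta\to0$.

The message $M_2$ is decodable from $Y(\gamma)$, and hence from $Y(\Lambda^*+\gamma)$. So (3) gives $\mathsf H(M_2|M_1,Y(\Lambda^*),P_3)\le\frac\gamma2\|\Xi\|^2+o(1)$. Removing the probe by Lemma 3 and lowering $\Lambda^*$ to $\Gamma\vee r$ by (4), we get

$$\mathsf H(M_2|M_1,Y(\Gamma\vee r))\le\frac{\gamma\,\delta'(\eta)}{2xd}+\frac{Q\eta^{1/4}}4+\frac{Q\eta}2+o(1).$$

The left side does not depend on $\eta$. Take the limit along the subsequence, and then let $\eta\to0$. ∎

The third result limits what is learned by raising the weakest fade to $t$.

**Result 3.** *Every optimal sequence satisfies*

$$I(X;Y(\Gamma\vee t)|M_1,Y(\Gamma))\le\mathbb E\,D(\Gamma\vee t)-\mathbb E\,D(\Gamma)+o(1).$$

*Proof.* If $t=s_0$, both sides vanish, so assume $t>s_0$. Define the nondecreasing function

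$$\iota(s)=\sum_iI(X_i;Y_i(s)|M_1,Y_{\setminus i}(\Gamma)).$$

Given $X_i$, the increments of $Y_i$ are independent of all other observations. Conditioning on more of the other blocks therefore reduces the information that these increments carry. The chain rule over the blocks then gives, for any $\Lambda\le\Gamma$,

$$I(X;Y(\Gamma\vee t)|M_1,Y(\Gamma))\le\Pr(\Gamma=s_0)\,[\iota(t)-\iota(s_0)], \tag{15}$$

$$I(X;Y(\Gamma)|M_1,Y(\Lambda))\ge\mathbb E[\iota(\Gamma)-\iota(\Lambda)]. \tag{16}$$

Fix $r>t$. The event $\mathcal E=\{t\le\Gamma\le r\}$ has positive probability. Obtain $\Lambda$ from $\Gamma$ by lowering each block in $\mathcal E$ to $s_0$ with probability $\varepsilon$. By (4),

$$I(X;Y(\Gamma)|Y(\Lambda))\le\varepsilon\,\mathbb E\big[(c(\Gamma Q)-c(s_0Q))\mathbf 1_{\mathcal E}\big].$$

By reliability, (8) and (6),

$$\begin{aligned}I(M_1;Y(\Gamma)|Y(\Lambda))&\ge\mathsf H(M_1|M_2,Y(\Lambda))-o(1)\ge\Phi(\Gamma)-\Phi(\Lambda)-o(1)\\ &\ge\varepsilon\,\mathbb E\big[(c(\Gamma x)-c(s_0x))\mathbf 1_{\mathcal E}\big]-o(\varepsilon)-o(1).\end{aligned}$$

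The difference of these two informations is the left side of (16). Since $\iota$ and $D$ are nondecreasing,

$$\varepsilon\Pr(\mathcal E)\,[\iota(t)-\iota(s_0)]\le\varepsilon\Pr(\mathcal E)\,[D(r)-D(s_0)]+o(\varepsilon)+o(1).$$

Take the upper limit along the sequence, then let $\varepsilon\to0$, and then let $r\downarrow t$. This gives $\limsup[\iota(t)-\iota(s_0)]\le D(t)-D(s_0)$. Substituting in (15) proves the result. ∎

## IV. Inner-bound

We use Marton's inner bound [9], [16, Ch. 8], which holds for general alphabets [17]. Let $(W,U,V,X)$ be any joint law on one block that meets the power constraint. Then $(R_1,R_2)$ is achievable if

$$\begin{aligned}LR_1&<I(W,U;Y_1),\qquad LR_2<I(W,V;Y_2),\\ L(R_1+R_2)&<\min\{I(W;Y_1),I(W;Y_2)\}+I(V;Y_2|W)+I(U;Y_1|W)-I(U;V|W).\end{aligned}$$

We take the common variable $W$ to be an entire short codebook for the constant user. Dirty paper coding [7] serves the weakest fade, and the other fades decode the interference within the block. Interference decoding was combined with Marton coding for compound channels in [18].

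**Lemma 5.** *As $L\to\infty$, achievable rate pairs approach*

$$R_1=\mathbb E\,c(\Gamma x),\qquad R_2=\min\{D(\gamma),\ \mathbb E\,D(\Gamma\vee t)\}.$$

*Proof.* Let $t_0=\min(t,\gamma)$, fix $\varepsilon>0$, and let $m=\max(1,\lfloor e^{L(D(t_0)-\varepsilon)}\rfloor)$. Take the following independent variables:

- $W=(S_1,\dots,S_m)$, with i.i.d. entries $\mathcal N(0,(Q-x)I_L)$;
- $V$, uniform on $\{1,\dots,m\}$;
- $X'\sim\mathcal N(0,xI_L)$.

Set

$$X=S_V+X',\qquad U=X'+\alpha S_V,\qquad \alpha=\frac{s_0x}{1+s_0x}.$$

Write $Y^s=X+Z/\sqrt s$, with $Z$ standard Gaussian. Since $S_V$ is Gaussian,

$$I(W,V;Y^s)=LD(s),\qquad\text{and so}\qquad I(W;Y^s)\ge\big(LD(s)-\log m\big)^+.$$

By the random coding theorem and Fano's inequality, $\mathsf H(V|W,Y^s)=o(L)$ uniformly in $s\ge t_0$. In particular, $I(V;Y_2|W)=\log m-o(L)$. Therefore

$$\begin{aligned}I(W;Y_2)+I(V;Y_2|W)&=LD(\gamma),\\ I(W;Y_1)+I(V;Y_2|W)&\ge L\big(\mathbb E\,D(\Gamma\vee t_0)-\varepsilon\big)-o(L).\end{aligned}$$

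For the fading user, the chain rule gives

$$I(U;Y^s|W)-I(U;V|W)=Lc(sx)-I(U;V|W,Y^s).$$

If $s\ge t_0$, the last term is at most $\mathsf H(V|W,Y^s)=o(L)$. If $s=s_0>0$, it is zero, because $U-\alpha Y^s$ is independent of $(W,V,Y^s)$. Almost every fade is of one of these two kinds. Hence

$$I(U;Y_1|W)-I(U;V|W)=L\,\mathbb E\,c(\Gamma x)-o(L).$$

Substitute these estimates in Marton's bound and let $\varepsilon\to0$. Replacing $t_0$ by $t$ does not change the minimum that defines $R_2$. ∎

We can now compare the two bounds.

**Theorem 1.** *Let $\Gamma=H^2$ be positive and non-constant, with $\mathbb E\log(1+\Gamma)<\infty$. Let $w\ge1$, and suppose that $T$ has a root $x\in(0,Q)$.*

1. *If $\mathbb E\,D(\Gamma\vee t)\ge D(\gamma)$, then $\lim_{L\to\infty}SR_L=SR_{upp}$.*
2. *If $\mathbb E\,D(\Gamma\vee t)<D(\gamma)$, then $\sup_{L\ge1}SR_L<SR_{upp}$.*

*Proof.* Part 1 follows from Lemma 5 and $SR_L\le SR_{upp}$.

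For part 2, suppose that $\sup_LSR_L=SR_{upp}$, and take an optimal sequence. For $r>t$, the chain rule and (4) give

$$\mathsf H(M_2|M_1,Y(\Gamma))\le I(X;Y(\Gamma\vee t)|M_1,Y(\Gamma))+\tfrac Q2(r-t)+\mathsf H(M_2|M_1,Y(\Gamma\vee r)).$$

Applying Results 1, 2 and 3, we obtain

$$D(\gamma)-\mathbb E\,D(\Gamma)\le\mathbb E\,D(\Gamma\vee t)-\mathbb E\,D(\Gamma)+\tfrac Q2(r-t).$$

Letting $r\downarrow t$ contradicts the hypothesis. ∎

The root $x$ does not depend on $Q$. For the sum-rate, the condition therefore becomes a threshold on the power.

**Corollary 1.** *Let $\Gamma$ be as in Theorem 1 and $w=1$. Suppose that $T$ has a root $x>0$, and let $Q>x$.*

1. *Suppose that the weakest fade is isolated, as it is when there are finitely many fades. Then there is $Q_c\in(x,\infty]$ such that the sum-capacity tends to the EPI bound as $L\to\infty$ if and only if $Q\le Q_c$. Moreover, $Q_c=\infty$ if and only if*
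$$\mathbb E\log\Big(x+\frac1{\Gamma\vee t}\Big)\le\log\Big(x+\frac1\gamma\Big).$$
2. *Suppose that the weakest fade is not isolated, as when $H$ has a density. Then the sum-capacity is bounded away from the EPI bound uniformly in $L$.*

*Proof.* Let $k(y)=\mathbb E\,c((\Gamma\vee t)y)-c(\gamma y)$. Condition (1) says that $k(Q)\ge k(x)$. As in (2), $(1+\gamma y)^2k'(y)$ is nonincreasing, so $k$ is unimodal.

If $t>s_0$, then $s_0$ is an atom and $k'(x)>\varphi'(x)=0$. So the condition holds on a nontrivial closed interval starting at $x$. This interval is unbounded exactly when $k(\infty)\ge k(x)$, which is the displayed inequality.

If $t=s_0$, then $k=\varphi$, which is strictly decreasing beyond $x$. ∎

Part 2 covers Rayleigh fading with $\mathbb E H^2>g^2$. In that case $T(0+)>0$ and $y^2T(y)\to1/\gamma-\mathbb E[1/\Gamma]=-\infty$, so a positive root exists.

**Examples.** Let $w=1$, and let $H^2$ take three values with probabilities $\frac14,\frac14,\frac12$. In both examples $x=1$, and two fades are weaker than $g$.

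- If $H^2\in\{1,2,11\}$ and $g^2=3$, then (1) becomes $(7Q+5)(Q-1)\ge0$. The EPI bound is the limiting sum-capacity for every $Q>1$.
- If $H^2\in\{\frac1{11},\frac13,5\}$ and $g^2=1$, then (1) becomes $(Q-1)(Q-3)\le0$. The bound is the limiting sum-capacity for $1<Q\le3$. For $Q>3$ it cannot be approached, whatever the coherence time.

Theorem 4 of [2] asserts that the bound is attained at $L=1$ whenever $0<x<Q$. The second example shows that this assertion needs an additional hypothesis.

**Intuition.** Suppose that $X=S+X'$, where $S$ is the constant user's signal and $X'$ is Gaussian with power $x$. In a block with fade $s$, the genie's error is $X-S/(1+sx)$ minus a multiple of the channel output. By Lemma 4, receiver 1 knows this combination, which is the auxiliary variable of dirty paper coding.

The transmitter cannot tell which blocks are weak. So in a block that is not at the weakest fade, the receiver also knows the combination belonging to a weaker fade. Two such combinations determine $S$. Interference can thus remain undecoded only at the weakest fade, and (1) says that this fade can hide as much of $M_2$ as Result 1 requires.

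## V. Conclusion

For one-sided Gaussian block-fading broadcast channels with an interior power split and a weight $w\ge1$ on the constant user, we found the exact condition under which long coherence times close the gap to the EPI bound. When the condition holds, it gives the limiting weighted sum-capacity in closed form. When it fails, no code and no coherence time can approach the bound.

We have not determined the capacity in the second case. Lemma 5 shows that the limiting gap is at most $w[D(\gamma)-\mathbb E\,D(\Gamma\vee t)]$, but the converse gives no numerical lower bound on it. Weights $w<1$ are not treated here.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Write $e,e'$ for $e_i(s),e_i(s')$, and $m,m'$ for their mean squares per symbol. Let $b=\beta_i(s')-\beta_i(s)$ and $h=s'-s$. The increment $b$ is independent of $e$. The error $e'$ is orthogonal to $e-e'$ and to $hX_i+b$. So, per symbol,

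$$\mathbb E[e\cdot e']=m',\qquad\mathbb E[e\cdot b]=0,\qquad\mathbb E[e'\cdot b]=-hm',\qquad\mathbb E|b|^2=h.$$

Put $u=1+sy$ and $u'=u+hy$. The right side of the lemma equals

$$u'^2m'+u^2m+y^2h-2uu'm'-2u'yhm'=u^2m-u'^2m'+y^2h.$$

This is $\Psi(s)-\Psi(s')$. ∎

*Lemma 2.* Let $V_i=(M_2,Y_{<i}(\gamma),Y_{>i}(\Lambda))$. Changing the levels one block at a time gives

$$I(X;Y(\Lambda)|M_2)-I(X;Y(\gamma)|M_2)=\sum_i\big[I(X_i;Y_i(\Lambda_i)|V_i)-I(X_i;Y_i(\gamma)|V_i)\big].$$

The chain rule also gives $I(X;Y(\gamma)|M_2)\ge\sum_iI(X_i;Y_i(\gamma)|V_i)$.

Let $m_i(s)$ be the per-symbol MMSE of $X_i$ given $(V_i,Y_i(s))$, and let $G(s)=\Pr(\Lambda>s)-v\mathbf 1\{s<\gamma\}$. Since $v\ge1$, the I-MMSE relation bounds the left side of (5) by the average over $i$ of $\frac12\int G\,m_i\,ds$. In the notation of Lemma 1,

$$m_i(s)=\frac y{1+sy}+\frac{\Psi_i(s)}{(1+sy)^2}.$$

The first term contributes exactly the right side of (5). The hypothesis says that $\int G(s)(1+sy)^{-2}ds=0$. So the second term contributes

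$$\frac12\int_0^\infty\frac{G(s)\,[\Psi_i(s)-\Psi_i(\gamma)]}{(1+sy)^2}\,ds.$$

The function $\Psi_i$ is nonincreasing, while $G\le0$ below $\gamma$ and $G\ge0$ above it. The integrand is therefore nonpositive. ∎

### B. Proof of Lemma 3

The first claim follows from $I(F,C';P|C)=I(F;P|C)\le\frac12\mathbb E[\tau]\,\|F\|^2$.

For the second, let $Z_\tau=\sqrt\tau F+Z$. By orthogonality and the I-MMSE relation, the left side equals

$$\frac1\kappa\int_0^\kappa\big[\mathrm{mmse}(F|C,Z_\tau)-\mathrm{mmse}(F|C,C',Z_\tau)\big]d\tau=\frac2\kappa\,I(C';Z_\kappa|C).$$

By data processing, this is at most $\frac2\kappa I(C';F|C)$. ∎

## References

[1] A. Jafarian and S. Vishwanath, "On the capacity of one-sided two user Gaussian fading broadcast channels," arXiv:0810.0503, 2008.

[2] A. Jafarian and S. Vishwanath, "The two-user Gaussian fading broadcast channel," arXiv:1102.3216, 2011.

[3] D. Tuninetti, S. Shamai and G. Caire, "Is Gaussian input optimal for fading Gaussian broadcast channels?" Information Theory and Applications Workshop, 2007.

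[4] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," arXiv:1002.2271, 2010.

[5] D. Tse and R. Yates, "Fading broadcast channels with state information at the receivers," arXiv:0904.3165, 2009.

[6] M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, 1985.

[7] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[8] W. Zhang, S. Kotagiri and J. N. Laneman, "Writing on dirty paper with resizing and its application to quasi-static fading broadcast channels," arXiv:0704.2786, 2007.

[9] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, 1979.

[10] M. Huang, Y. Liu and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[11] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, 2022.

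[12] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[13] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," arXiv:1004.3332, 2010.

[14] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, 2008.

[15] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[17] J. Liu, P. Cuff and S. Verdú, "One-shot mutual covering lemma and Marton's inner bound with a common message," *Proc. IEEE ISIT*, 2015.

[18] M. Benammar, P. Piantanida and S. Shamai, "On the compound broadcast channel: Multiple description coding and interference decoding," *IEEE Trans. Inf. Theory*, 2020.
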